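\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\asinh}{\operatorname{arsinh}}
\begin{document}

\title{Accuracy Limits of Real Exponential Series for Rician Coverage Analysis in Vehicular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form coverage and Age of Information (AoI) expressions for vehicular networks with a Rician link can be obtained by replacing the fading distribution with $N$ exponentials, whose real weights and positive rates depend only on the Rician factor $K$. These coefficients are fitted numerically, and the best possible accuracy has been unknown. In this paper, we determine it. In the Poisson line Cox model, consider the worst coverage error over link distances and path loss exponents above two. For all $N\ge1$ and $K\ge1$, its infimum lies between $c(1+J)^{-C}e^{-J}$ and $2e^{-J}$, where $J=N\asinh(2N/K)-\sqrt{N^2+K^2/4}+K/2$ and $c,C$ are absolute constants. Thus $(1+o(1))\sqrt{K\ln(1/\epsilon)}$ terms are necessary and sufficient for error $\epsilon\to0$ when $\ln(1/\epsilon)=o(K)$. We also show that unconstrained least-squares fitting on the half-line merges all rates into one. Finally, if $\epsilon\to0$ and $\ln(1/\epsilon)\le K^{1/16}$, the least total absolute weight over series of any length is $\exp((\pi/2+o(1))\sqrt{K\ln(1/\epsilon)})$.
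\end{abstract}

\section{INTRODUCTION}

In vehicular networks (VNETs), the freshness of sensing information depends on the link from a vehicle to its road side unit (RSU). This link often has a strong line-of-sight component and is modeled by Rician fading. Stochastic geometry, however, supplies the Laplace transform of the interference, which gives the coverage probability directly only for Rayleigh fading. A convenient remedy is to write the Rician distribution approximately as a short sum of exponentials.

This method was used for cellular networks in \cite{yang}, with coefficients fitted by least squares. In \cite{jiang}, Jiang \emph{et al.} applied a four-term series to a Poisson line Cox model and obtained the coverage probability, the data rate and the AoI of a transmission-computation tandem queue. In \cite{parth}, the authors pointed out that the fit is nonconvex and sensitive to its starting point. They used an Erlang mixture instead, which for Rician fading needs about $K$ terms or more. Laguerre expansions are also classical, and \cite{andras} surveys them and gives truncation bounds.

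These results concern particular series and do not say what the best series can achieve. The only lower bound we know of follows from the Bernstein inequality of Borwein and Erd\'elyi \cite{be}. It gives $N\ge c\sqrt K$ at a fixed small error and does not grow as the error tends to zero. Real poles and their coalescence have been studied for rational approximation of $e^{-x}$ \cite{nw,borwein,xue} and for least variable matrix-exponential laws \cite{bp}. Those problems have different targets and error criteria. The contributions of this paper, all for series with real weights and positive rates, are the following:
\begin{itemize}
\item The best worst-case coverage error of an $N$-term series is found up to a factor polynomial in its exponent, uniformly in $N\ge1$ and $K\ge1$. The worst case is over link distances and path loss exponents above two. The upper bound comes from an explicit formula that needs no fitting.
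\item The unconstrained least-squares fit on the half-line is reduced to a scalar equation. For $N\ge2$ it has no minimizer: the rates merge and the weights diverge.
\item Large weights are shown to be unavoidable even with arbitrarily many terms. Their exact exponent is obtained when $\epsilon\to0$ and $\ln(1/\epsilon)\le K^{1/16}$.
\end{itemize}

\section{SYSTEM MODEL}

\subsection{Vehicular Network Model}

We use the model of \cite{jiang}. The roads are generated by a Poisson process of intensity $\lambda_l>0$ on $\mathbb R\times(0,\pi)$, and one more road passes through the tagged RSU at the origin. Each road carries independent Poisson processes of transmitting vehicles and RSUs, with positive intensities $\lambda_{pv},\lambda_{pr}$ and powers $P_v,P_r$. Interfering links have independent unit-mean Rayleigh fading, and the path loss exponent is $\alpha>2$. The total interference is $I$.

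The tagged link has length $r$ and power gain $X/(1+K)$, independent of $I$. Here $X=|\sqrt K+Z|^2$ and $Z$ is a standard complex Gaussian. The density, tail function and Laplace transform of $X$ are
\begin{equation}\label{rice}
f_K(x)=e^{-K-x}\mathrm I_0(2\sqrt{Kx}),\qquad
Q_K(x)=e^{-K-x}\sum_{k\ge0}\frac{K^k}{k!}\sum_{m=0}^{k}\frac{x^m}{m!},\qquad
\hat f_K(s)=\frac{e^{-Ks/(1+s)}}{1+s},
\end{equation}
where $\mathrm I_m$ is the modified Bessel function. With signal-to-interference threshold $T$, the coverage probability is
\[
P=\E\,Q_K(Y),\qquad Y=(1+K)Tr^\alpha I/P_v .
\]
The expected data rate is $\log_2(1+T)P$. The transmission rate in the AoI expression of \cite{jiang} is proportional to it, so both inherit the error in $P$.

\subsection{Exponential Series Model}

An \emph{$N$-term series} is a function
\[
S(x)=\sum_{i=1}^Nw_ie^{-u_ix},\qquad w_i\in\mathbb R,\quad u_i>0 .
\]
With $\mathcal L_Y(u)=\E e^{-uY}$, it gives the estimate
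\begin{equation}\label{est}
\tilde P=\E\,S(Y)=\sum_{i=1}^Nw_i\mathcal L_Y(u_i).
\end{equation}
Up to the factor $1+K$ in the rates, this is equation (15) of \cite{jiang}. That paper introduces the series as a fit to the density, but normalizes and uses it as a fit to the tail function. As in \cite{jiang}, the coefficients may depend on $K$ but not on the network.

Write $\|\cdot\|$ for the supremum norm on $[0,\infty)$, and define
\[
E_N(K)=\inf\{\|Q_K-S\|: S\text{ is an $N$-term series}\}.
\]
Imposing $\sum_iw_i=1$ changes $E_N(K)$ by at most a factor two, since one can add $(1-S(0))e^{-u_1x}$ to $S$.

Throughout, $\jj=\sqrt{-1}$, a hat denotes the Laplace transform, and $L_n$ is the Laguerre polynomial. The positive constants $c,C$ are absolute and may change from line to line.

\section{PERFORMANCE ANALYSIS}

We first identify $E_N(K)$ with the best worst-case coverage error and determine its size. We then analyze the least-squares fit and the size of the weights.

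\subsection{Coverage Error and Number of Terms}

\begin{proposition}\label{prop}
Fix $K$, $T$, the intensities and the powers. Every series $S$ satisfies
\[
\sup_{\alpha>2,\ r>0}|P-\tilde P|=\|Q_K-S\|.
\]
The inequality ``$\ge$'' remains true if \eqref{est} is evaluated with the linearized closed-form transform of \cite{jiang}.
\end{proposition}
\begin{proof} See Appendix A. \end{proof}

Define the exponent
\begin{equation}\label{J}
J=J(N,K)=\max_{y\ge0}\Big\{Ny-\frac K2(\cosh y-1)\Big\}
=N\asinh\frac{2N}K-\sqrt{N^2+\frac{K^2}4}+\frac K2 .
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all integers $N\ge1$ and all $K\ge1$,
\[
c\,(1+J)^{-C}e^{-J}\le E_N(K)\le2e^{-J}.
\]
\end{theorem}
\begin{proof} See Appendix B for the upper bound and Appendix D for the lower bound. \end{proof}

The upper bound is constructive. Define functions $h_n$ by
\begin{equation}\label{H}
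H(t,v)=e^{-N/\sigma}\,Q_{N(\sigma-1/\sigma)}(v\sigma)=\sum_{n\ge0}h_n(v)t^n,\qquad \sigma=\frac{1+t}{1-t},\quad |t|<1 .
\end{equation}
Put $y=\asinh(2N/K)$, $\rho=e^{-y}$ and $u=\tanh(y/2)$. Appendix B shows that
\begin{equation}\label{Sstar}
S^*(x)=e^{Nu}\sum_{n=0}^{N-1}(\rho^n-\rho^{2N-n})\,h_n(ux)
\end{equation}
has error at most $2e^{-J}$. It has the form $e^{-ux}\sum_{n<N}a_nx^n$ and is a uniform limit of $N$-term series. It can also be used directly: $\sum_{n<N}(-1)^na_n\mathcal L_Y^{(n)}(u)$ is within $2e^{-J}$ of $P$ for every interference law.

\begin{corollary}\label{cor}
Let $N_\epsilon(K)$ be the least $N$ with $E_N(K)\le\epsilon$. Put $\ell=\ln(1/\epsilon)$, and let $\nu>0$ solve $J(\nu,K)=\ell$. Then $N_\epsilon(K)/\nu\to1$ as $\epsilon\to0$, uniformly in $K\ge1$. In particular, as $\epsilon\to0$,
\[
N_\epsilon(K)\sim\sqrt{K\ell}\quad\text{if }\ell/K\to0,\qquad
N_\epsilon(K)\sim\frac{\ell}{\ln(\ell/K)}\quad\text{if }\ell/K\to\infty .
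\]
\end{corollary}
\begin{proof}
The function $J(\cdot,K)$ is convex, increasing and zero at $0$. Hence $J((1+\eta)\nu,K)\ge(1+\eta)\ell$ and $J((1-\eta)\nu,K)\le(1-\eta)\ell$ for $0<\eta<1$. Also $J(\nu,K)\le\nu^2/K$, so $\nu\ge\sqrt\ell\to\infty$ and rounding is harmless. Theorem~\ref{main} now gives the first claim. Finally, $J/K$ depends only on $t=N/K$, and it is asymptotic to $t^2$ at zero and to $t\ln t$ at infinity.
\end{proof}

\subsection{Least-Squares Fitting}

The lower bound must cover every placement of the $N$ rates. The next result identifies the best placement for the $L^2(0,\infty)$ norm. Let $e_n^u(x)=\sqrt{2u}\,e^{-ux}L_n(2ux)$, $n\ge0$, be the orthonormal Laguerre basis.

\begin{theorem}\label{ls}
Let $K>0$, $N\ge1$ and $g\in\{f_K,Q_K\}$. The infimum of $\|g-S\|_2^2$ over $N$-term series equals
\begin{equation}\label{lsval}
\min\Big\{\sum_{n>N}\langle g,e_n^u\rangle^2:\ u>0,\ \langle g,e_N^u\rangle=0\Big\}.
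\end{equation}
Along any minimizing sequence, every limit point of $(u_1,\dots,u_N)$ in $[0,\infty]^N$ has the form $(u,\dots,u)$ with $0<u<\infty$. If $N\ge2$, then $\sum_i|w_i|\to\infty$ along the sequence, so the infimum is not attained.
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

\subsection{Size of the Weights}

If each value $\mathcal L_Y(u_i)$ is known only to within $\delta$, the estimate \eqref{est} is uncertain by $\delta\sum_i|w_i|$. One might hope to keep this sum small by using more terms. Let $W_\epsilon(K)$ be the infimum of $\sum_i|w_i|$ over series of any finite length with $\|Q_K-S\|\le\epsilon$.

\begin{theorem}\label{wt}
If $\epsilon\to0$ and $\ln(1/\epsilon)\le K^{1/16}$, then
\[
\ln W_\epsilon(K)\sim\frac\pi2\sqrt{K\ln(1/\epsilon)} .
\]
\end{theorem}
\begin{proof} See Appendix E. \end{proof}

\section{NUMERICAL RESULTS}

Table~\ref{tab} lists the least $N$ with $2e^{-J(N,K)}\le\epsilon$. The entries are evaluations of \eqref{J}, and no simulation is involved. For comparison, cutting the Erlang mixture in \eqref{rice} at $k<N$ leaves the error $\Pr[\mathrm{Poisson}(K)\ge N]$ at $x=0$. At $K=100$ that method needs more than $100$ terms to reach $10^{-3}$, while $28$ suffice here.

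\begin{table}[h]
\centering
\caption{Number of terms sufficient for coverage error $\epsilon$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $K=1$ & $K=10$ & $K=100$ & $K=1000$\\ \hline
$\epsilon=10^{-3}$ & 5 & 10 & 28 & 88\\ \hline
$\epsilon=10^{-6}$ & 7 & 14 & 39 & 121\\ \hline
\end{tabular}
\end{table}

This rule for choosing $N$ is asymptotically optimal by Corollary~\ref{cor}. The constants in the lower bound have not been optimized, so the individual entries are not claimed to be minimal.

\section{CONCLUSION}

We have determined how far the real exponential series behind the coverage formula of \cite{jiang} can be improved. For $K\ge1$, its best worst-case error is $e^{-J+O(\ln(2+J))}$, and an explicit formula with one repeated rate reaches this order. For large $K$, in the range of Theorem~\ref{wt}, every accurate series has weights of exponential total size. The coverage lower bound concerns coefficients that serve all path loss exponents, and it is approached as $\alpha\downarrow2$. Coefficients tuned to one network, and series with complex rates, are not covered.

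\section*{Appendix}

\subsection*{A. Proof of Proposition~\ref{prop}}

Since $P-\tilde P=\E[(Q_K-S)(Y)]$, the inequality ``$\le$'' is immediate.

For the converse, put $m_\delta=\lambda_{pv}P_v^\delta+\lambda_{pr}P_r^\delta$ and write $I=I'+I''$. Here $I'$ comes from the nodes on the tagged road and the nodes within unit distance. Almost surely $\sup_{2\le\alpha\le3}I'<\infty$. The road length per unit area is $\pi\lambda_l$, so Campbell's formula gives $\E I''=2\pi^2\lambda_lm_1/(\alpha-2)$.

The contribution to $I''$ of a road at distance $d$ has second moment $O((1+d)^{-2})$, uniformly in $\alpha\ge2$. The roads are Poisson, so the variance of $I''$ stays bounded. Hence $(\alpha-2)I\to2\pi^2\lambda_lm_1$ in probability as $\alpha\downarrow2$. Given $x>0$, take $r^\alpha$ to be the multiple of $\alpha-2$ for which $Y\to x$. Then $P-\tilde P\to Q_K(x)-S(x)$.

The linearized transform of $I$ in \cite{jiang} is
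\[
\exp\Big(-\frac{2\pi m_{1/\alpha}s^{1/\alpha}}{\alpha\sin(\pi/\alpha)}-\frac{2\pi^3\lambda_lm_{2/\alpha}s^{2/\alpha}}{\alpha\sin(2\pi/\alpha)}\Big).
\]
At $s=\theta(\alpha-2)$ it tends to $\exp(-2\pi^2\lambda_lm_1\theta)$, as the exact transform does. The same limit therefore applies. \hfill$\square$

\subsection*{B. Proof of the upper bound in Theorem~\ref{main}}

The function $Q_K(x)$ is entire in $(K,x)$, so $H(t,v)$ in \eqref{H} is analytic for $|t|<1$, that is, for $\re\sigma>0$. Both $\sigma-1$ and $\sigma-1/\sigma$ vanish at $t=0$. By \eqref{rice}, each power $v^m$ in $e^vH$ therefore carries a factor $t^m$. Thus $e^vh_n(v)$ is a real polynomial of degree at most $n$.

We claim that $|H(t,v)|\le2$ for $v\ge0$. This is clear for $v=0$, so let $v>0$. From $Q_K(x)=1-\int_0^xf_K$,
\[
H=e^{-N/\sigma}-\sigma\int_0^ve^{-(N+v')\sigma}\,\mathrm I_0\big(2\sqrt{Nv'(\sigma^2-1)}\big)\,dv'.
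\]
Writing $\sigma$ as a hyperbolic cosine shows that $|\re\sqrt{\sigma^2-1}|\le\re\sigma$. Also $|\mathrm I_0(z)|\le e^{|\re z|}$ and $2\sqrt{Nv'}\le N+v'$. Hence $|H|\le1+v|\sigma|$ in the half-plane.

On the imaginary axis, away from $0$, we have $|e^{-N/\sigma}|=1$. The two arguments of $Q$ are $\zeta a$ and $\zeta b$, with $a,b>0$ and a common $\zeta=\pm\jj$. Put $z=2\zeta\sqrt{ab}$. Regrouping \eqref{rice} gives
\[
Q_{\zeta a}(\zeta b)=e^{-\zeta(a+b)}\sum_{m\ge0}(a/b)^{m/2}\mathrm I_m(z)
=1-e^{-\zeta(a+b)}\sum_{m\ge1}(b/a)^{m/2}\mathrm I_m(z).
\]
For $0\le\gamma<1$, let $\mathcal P_\gamma(\theta)=\sum_{m\in\mathbb Z}\gamma^{|m|}e^{\jj m\theta}\ge0$ be the Poisson kernel. As in Simon's representation of the Marcum function \cite{simon}, the sums of $\gamma^m\mathrm I_m(z)$ over $m\ge0$ and over $m\ge1$ equal
\[
\frac1{4\pi}\int_{-\pi}^{\pi}(\mathcal P_\gamma(\theta)\pm1)\,e^{z\cos\theta}d\theta .
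\]
Both have modulus at most $1$, because $z$ is imaginary. Use the first expression for $Q$ if $a<b$, the second if $a>b$, and continuity if $a=b$. This gives $|H|\le2$ on the axis away from $0$. Since $H$ is bounded near $0$ and grows at most linearly, the Phragm\'en--Lindel\"of principle proves the claim.

We now use the multiplier of Babenko \cite{babenko}. Integrating the boundary values of $H$ against $\rho^Ne^{-\jj N\theta}\mathcal P_\rho(\theta)/(2\pi)$ gives
\[
\Big|\sum_{n\ge0}h_n(v)\rho^{N+|n-N|}\Big|
=\Big|H(\rho,v)-\sum_{n<N}(\rho^n-\rho^{2N-n})h_n(v)\Big|\le2\rho^N .
\]
At $t=\rho$ we have $\sigma=1/u$ and $N(\sigma-1/\sigma)=K$, so $H(\rho,ux)=e^{-Nu}Q_K(x)$. Moreover $Nu=\frac K2(\cosh y-1)$. Therefore $\|Q_K-S^*\|\le2e^{Nu}\rho^N=2e^{-J}$.

Finally, write $S^*(x)=p(x)e^{-ux}$ with $\deg p<N$. The functions $p((1-e^{-\eta x})/\eta)e^{-ux}$ are $N$-term series and converge uniformly to $S^*$ as $\eta\downarrow0$. \hfill$\square$

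\subsection*{C. Proof of Theorem~\ref{ls}}

The plan is to show that two distinct rates force more interpolation conditions than real poles allow. This idea is due to Borwein \cite{borwein}. The following lemma is a multipoint form of the order barrier of \cite{nw}, and we include a proof for completeness.

\begin{lemma}\label{zeros}
Let $R$ be a real rational function with only real poles, numerator degree at most $m$ and denominator degree at most $m+1$. Let $K>0$. Then $R(z)-e^{K(z-1)}$ has at most $m+2$ zeros, counted with multiplicity, in any open interval free of poles.
\end{lemma}
\begin{proof}
Let $n$ be the number of poles, counted with multiplicity. If $n=0$, differentiate $m+1$ times and apply Rolle's theorem. Otherwise, partial fractions give on the interval
\[
R(z)=R_0(z)+\int_{\mathbb R}e^{zt}\varphi(t)\,dt,
\]
where $R_0$ is a polynomial of degree less than $n_0=m+1-n$. On $t<0$, $\varphi$ is a real exponential polynomial whose order is the number of poles to the left of the interval. On $t>0$ the same holds with the poles to the right.

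A nonzero exponential polynomial of order $k$ with real exponents has at most $k-1$ real zeros. So $t^{n_0}\varphi(t)$ has at most $n-1$ sign changes, including a possible one at $0$. Choose a real-rooted polynomial $\Pi_1\ne0$ of degree at most $n-1$ with $\Pi_1(t)t^{n_0}\varphi(t)\ge0$, and put $\Pi(t)=(t-K)^2t^{n_0}\Pi_1(t)$. Then
\[
\Pi(d/dz)\big[R(z)-e^{K(z-1)}\big]=\int_{\mathbb R} e^{zt}\Pi(t)\varphi(t)\,dt>0 .
\]
By Rolle's theorem, each real linear factor of $\Pi(d/dz)$ lowers the number of zeros by at most one. Since $\deg\Pi\le m+2$, the lemma follows.
\end{proof}

For $\mathbf u\in(0,\infty)^N$, let $V_{\mathbf u}$ be the solution space of $\prod_i(d/dx+u_i)S=0$. Define
\begin{equation}\label{A}
A_ug(x)=g(x)-2u\int_0^\infty e^{-ut}g(x+t)\,dt,\qquad A_{\mathbf u}=A_{u_1}\cdots A_{u_N}.
\end{equation}
The all-pass filter with transfer function $\prod_i(s-u_i)/(s+u_i)$ is an isometry of $L^2(0,\infty)$ onto $V_{\mathbf u}^\perp$, and $A_{\mathbf u}$ is its adjoint. Hence
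\begin{equation}\label{dist}
\operatorname{dist}_{L^2}(g,V_{\mathbf u})=\|A_{\mathbf u}g\|_2 .
\end{equation}
By Plancherel's theorem and dominated convergence, $A_u$ is strongly continuous in $u$. It tends to the identity as $u\to0$ and to minus the identity as $u\to\infty$. So \eqref{dist} extends continuously to $[0,\infty]^N$, with coordinates $0$ and $\infty$ simply dropped. Its minimum over this compact set is the infimum in the theorem.

Take any minimizer $\mathbf u$, and let $S$ be the projection of $g$ onto $V_{\mathbf u}$. Suppose that $S$ lies in such a space with fewer than $N$ rates. Then $S+we^{-ux}$ is a competitor for every $w$ and every $u>0$, which forces $\hat g=\hat S$. This is impossible, because $\hat g$ is not rational. Thus $\mathbf u\in(0,\infty)^N$ and
\[
S(x)=\sum_{k=1}^dp_k(x)e^{-v_kx},\qquad \deg p_k=m_k-1,\qquad \sum_km_k=N,
\]
with distinct $v_k>0$. The residual $g-S$ is orthogonal to $V_{\mathbf u}$. Varying $v_k$ shows that it is also orthogonal to $xp_k(x)e^{-v_kx}$. So $\hat g-\hat S$ vanishes to order at least $m_k+1$ at each $v_k$, which gives at least $N+d$ positive zeros.

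Put $z=1/(1+s)$. Then $\hat S=zp(z)/q(z)$, where $\deg p\le N-1$ and $q(z)=\prod_i(1+(u_i-1)z)$ is positive on $[0,1]$. Using $\hat Q_K=(1-\hat f_K)/s$, we find
\[
\hat f_K-\hat S=-z\Big[\frac pq-e^{K(z-1)}\Big],\qquad
\hat Q_K-\hat S=\frac{z^2}{1-z}\Big[\frac{q-(1-z)p}{zq}-e^{K(z-1)}\Big].
\]
By Lemma~\ref{zeros} with $m=N-1$, the first bracket has at most $N+1$ zeros in $(0,1)$. With $m=N$, the second has at most $N+2$ zeros in $(0,1]$, and one of them is $z=1$. In both cases $N+d\le N+1$, so $d=1$.

Thus $\mathbf u=(u,\dots,u)$, and the extra orthogonality says that $\langle g,e^u_N\rangle=0$. This proves \eqref{lsval} and the claim about limit points. If $N\ge2$ and the weights stayed bounded along a subsequence, some $we^{-ux}$ would be a minimizer. That was excluded above. \hfill$\square$

\subsection*{D. Proof of the lower bound in Theorem~\ref{main}}

Steps 1 and 2 prove the bound with a loss polynomial in $N$, $K$ and $J$. Step 3 treats the range where $J$ is too small to absorb this loss. Step 4 combines the two.

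\emph{Step 1: the least-squares error.} Let $D=\inf\|f_K-S\|_2$ over $N$-term series. We show that
\begin{equation}\label{D}
D\ge cN^{-9/2}K^{-1/2}e^{-J}.
\end{equation}
Take an optimal $u$ in \eqref{lsval}, and put $\rho=(1-u)/(1+u)$ and $c_n=\langle f_K,e_n^u\rangle$. The generating function $\sum_nL_n(x)t^n=(1-t)^{-1}e^{-xt/(1-t)}$ gives
\[
\sum_nc_nt^n=\frac{\sqrt{2u}}{1-t}\,\hat f_K\Big(u\frac{1+t}{1-t}\Big)
=\sqrt{\frac{1-\rho^2}2}\;\frac{e^{-K(1-\rho)/2}}{1-\rho t}\exp\Big(-\frac{K(1-\rho^2)t}{2(1-\rho t)}\Big).
\]
If $\rho=0$, then $c_N\ne0$, contrary to \eqref{lsval}. So $\rho\ne0$ and
\[
c_n=\sqrt{(1-\rho^2)/2}\;e^{-K(1-\rho)/2}\rho^nL_n(\xi),\qquad \xi=\frac{K(1-\rho^2)}{2\rho},\qquad L_N(\xi)=0 .
\]

The zeros of $L_N$ are positive, and their reciprocals sum to $-L_N'(0)=N$. Gershgorin's theorem, applied to the three-term recurrence, bounds them by $4N$. Hence $1/N\le\xi\le4N$. In particular, $\rho=e^{-y}$ for some $y>0$ with $\xi=K\sinh y$. Since $K\ge1$,
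\[
\rho\ge\frac1{1+2\xi/K}\ge\frac1{9N},\qquad \frac{1-\rho^2}2=\frac{\rho\xi}K\ge\frac1{9N^2K}.
\]
Also $\xi/2-K(1-\rho)/2=\frac K2(\cosh y-1)$. The maximum in \eqref{J} therefore gives
\begin{equation}\label{cN}
D\ge|c_{N+1}|\ge\frac{e^{-J}}{27N^2\sqrt K}\;e^{-\xi/2}|L_{N+1}(\xi)| .
\end{equation}

We bound the last factor by Sonin's method \cite{szego}. The function $v(x)=x^{1/2}e^{-x/2}L_N(x)$ solves
\[
v''+\chi v=0,\qquad \chi(x)=\frac{2N+1}{2x}+\frac1{4x^2}-\frac14 .
\]
On $(0,4N]$, $\chi$ decreases and is at least $1/(8N)$. So $v^2+v'^2/\chi$, whose derivative is $-\chi'v'^2/\chi^2$, is nondecreasing there. At $x_0=1/(2N)<\xi$, the product formula over the zeros gives $L_N(x_0)\ge1-Nx_0=1/2$, so $v(x_0)^2\ge1/(16N)$. It follows that $v'(\xi)^2\ge1/(128N^2)$.

At a zero of $L_N$, the recurrences give $(N+1)L_{N+1}(\xi)=\xi L_N'(\xi)$. Thus $e^{-\xi/2}|L_{N+1}(\xi)|=\sqrt\xi\,|v'(\xi)|/(N+1)\ge cN^{-5/2}$. With \eqref{cN}, this proves \eqref{D}.

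\emph{Step 2: passage to the uniform error.} Let $S$ be an $N$-term series with $u_1\ge\dots\ge u_N$, and put $\epsilon=\|Q_K-S\|$. Telescoping the all-pass product gives
\[
A_{\mathbf u}g(x)=g(x)-\sum_{k=1}^N\int_0^\infty b_k(t)g(x+t)\,dt,\qquad
\hat b_k(s)=\frac{2u_k}{s+u_k}\prod_{i<k}\frac{s-u_i}{s+u_i}.
\]
On the imaginary axis $|\hat b_k'|\le(2k/u_k)|\hat b_k|$. By Plancherel's theorem, $\|b_k\|_2^2=2u_k$ and $\|tb_k\|_2\le(2k/u_k)\|b_k\|_2$. Carlson's inequality $\|b\|_1^2\le\pi\|b\|_2\|tb\|_2$ then gives $\|b_k\|_1\le4\sqrt N$.

Put $G=A_{\mathbf u}Q_K=A_{\mathbf u}(Q_K-S)$. Using \eqref{dist},
\[
\|G\|\le5N^{3/2}\epsilon,\qquad \|G'\|_2=\|A_{\mathbf u}f_K\|_2\ge D .
\]
For complex $z$ we have $|f_K(z)|\le e^{-K-\re z+2\sqrt{K|z|}}\le e^{K-\re z+|z|/2}$. So for each $x\ge0$, $G$ is analytic on $|z-x|\le2$ and bounded there by $Be^{-x/2}$, where $B=10N^{3/2}e^{K+3}$.

This disc contains the Bernstein ellipse of parameter $2$ around $[x,x+1]$. The $k$th Chebyshev coefficient of $G$ on that interval is therefore at most $2\min(\|G\|,B2^{-k})$ in modulus. The $k$th Chebyshev polynomial of the interval has derivative at most $2k^2$. For every integer $n\ge1$, it follows that
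\[
|G'(x)|\le4n^3\|G\|+CBn^22^{-n}.
\]
Use this on $[0,n]$, and use Cauchy's estimate $|G'(x)|\le Be^{-x/2}$ on $[n,\infty)$. Then
\[
D\le4n^{7/2}\|G\|+CBe^{-n/2}.
\]
By \eqref{D}, the last term is at most $D/2$ for some $n\le C(N+K+J)$. Hence
\begin{equation}\label{poly}
E_N(K)\ge c\,(N+K+J)^{-10}e^{-J}.
\end{equation}

\emph{Step 3: small exponents.} We show that a bounded $N$-term series grows slowly off the real axis, and that such a function cannot follow $Q_K$ near $x=K$ at frequencies above $N/K$. The growth condition is
\begin{equation}\label{growth}
|S(z)|\le N^2\exp\big(N|\im z|/\re z\big)\qquad(z\ne0,\ |\arg z|\le\pi/4).
\end{equation}
Below, $N_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{grow}
If $N\ge N_0$, every $N$-term series with $\|S\|\le2$ satisfies \eqref{growth}.
\end{lemma}
\begin{proof}
Fix $z$, and put $\theta=|\arg z|$, $v_i=u_i+1/|z|$ and $R(s)=\sum_iw_i/(s+v_i)$. This is the Laplace transform of $S(x)e^{-x/|z|}$, so $|R|\le2|z|$ on the imaginary axis. The maximum principle gives $|R(s)|\le2|z|\prod_i|(s-v_i)/(s+v_i)|$ in the left half-plane.

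Let $\beta=\theta+1/N$. On the two rays $\arg s=\pm(\pi/2+\beta)$, each factor is at most
\[
\sqrt{\frac{1+\sin\beta}{1-\sin\beta}}=e^{\asinh(\tan\beta)}\le e^{\tan\theta+3/N}.
\]
On these rays and to their left, $|e^{sz}|\le e^{-|s||z|\sin(1/N)}$. By the residue theorem, $e^{-z/|z|}S(z)$ is the integral of $e^{sz}R(s)/(2\pi\jj)$ along the rays. Hence $|S(z)|\le CNe^{N\tan\theta}$, which implies \eqref{growth}.
\end{proof}

\begin{lemma}\label{packet}
Let $N\ge N_0$ be real, and suppose that $\Lambda=N^2/K$ lies in $[1,N^{1/8}]$. Every entire function $S$ satisfying \eqref{growth} has $\|Q_K-S\|\ge ce^{-\Lambda}/\Lambda$.
\end{lemma}
\begin{proof}
Call a quantity negligible if it is $O(e^{-c\sqrt N})$. Such a quantity is $o(e^{-\Lambda})$. Put $\delta=1/100$, $\omega=(\Lambda+1)/N$, $\Omega=[K-N^{3/2},K+N^{3/2}]$ and
\[
\kappa(x)=\Big(\frac{\sin(\delta x/N)}{\delta x/N}\Big)^2e^{-x^2/(2N^{5/2})},\qquad
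k(x)=e^{-\jj\omega(x-K)}\kappa(x-K).
\]
Note that $N^{3/2}/K=\Lambda/\sqrt N$ is small. Also $\|k'\|_{L^1(\mathbb R)}\le\omega\|\kappa\|_1+\|\kappa'\|_1\le C\Lambda$.

We first test $Q_K$ against $k'$. Outside the interior of $\Omega$ we have $|k|\le e^{-\sqrt N/2}$. Integration by parts shows that $\int_\Omega Q_Kk'$ equals $\E k(X)$ up to a negligible term.

The window $\kappa$ is the characteristic function of a symmetric variable $U$. This variable is the sum of two uniform variables on $[-\delta/N,\delta/N]$ and a centered Gaussian of variance $N^{-5/2}$, all independent. By \eqref{rice},
\[
\E k(X)=\E\,\psi(\omega+U),\qquad
\psi(t)=\E e^{-\jj t(X-K)}=\frac{\exp(-Kt^2/(1+\jj t))}{1+\jj t}.
\]
Since $K\omega^2\le\Lambda+3$, we have $|\psi(\omega)|\ge\frac12e^{-\Lambda-3}$. For $|t-\omega|\le1/N$ we have $|\psi'(t)/\psi(t)|\le1+2K|t|\le7N$. Outside an event of negligible probability $|U|\le3\delta/N$, and then $|\psi(\omega+U)/\psi(\omega)-1|\le e^{21\delta}-1<1/4$. Since $|\psi|\le1$, it follows that
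\begin{equation}\label{big}
\Big|\int_\Omega Q_Kk'\Big|\ge ce^{-\Lambda}.
\end{equation}

We next test $S$. Consider the rectangle $z=x-\jj\eta$ with $x\in\Omega$ and $0\le\eta\le N^{3/2}/2$. It lies in the sector of \eqref{growth}. On it,
\[
\frac Nx\le\frac{\Lambda+2\Lambda^2/\sqrt N}N\le\frac{\Lambda+1/4}N,\qquad
|k'(z)|\le C\exp\Big(-\omega\eta+\frac{2\delta\eta}N+\frac{\eta^2-(x-K)^2}{2N^{5/2}}\Big),
\]
and $\eta^2/(2N^{5/2})\le\eta/(4N)$. Therefore
\[
|S(z)k'(z)|\le CN^2\exp\Big(-\frac\eta{4N}-\frac{(x-K)^2}{2N^{5/2}}\Big).
\]
This is at most $CN^2e^{-\sqrt N/8}$ on the three sides other than $\Omega$. By Cauchy's theorem, $\int_\Omega Sk'$ is negligible. With \eqref{big}, we obtain $C\Lambda\|Q_K-S\|\ge ce^{-\Lambda}$.
\end{proof}

\emph{Step 4: combining the bounds.} Put $\Lambda=N^2/K$. We have
\begin{equation}\label{JL}
\tfrac12\min(N,\Lambda)\le J\le\Lambda .
\end{equation}
The right inequality follows from $\cosh y-1\ge y^2/2$. For the left one, take $y=\min(1,N/K)$ in \eqref{J} and use $\cosh y-1\le y^2$.

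Suppose first that $J\ge1$, $N\ge N_0$ and $\Lambda\le N^{1/8}$. Only series with error at most $1$ matter, and these satisfy $\|S\|\le2$. Lemmas~\ref{grow} and \ref{packet} give $E_N(K)\ge ce^{-\Lambda}/\Lambda$. Taking $y=2\Lambda/N\le1$ in \eqref{J} and using $\cosh y-1\le y^2/2+y^4/16$ gives $J\ge\Lambda-\Lambda^3/(2N^2)\ge\Lambda-1$. This proves the bound in this case.

In every other case with $J\ge1$, \eqref{JL} gives $N\le\max(N_0,(2J)^8)$ and $K\le N^2$. The bound then follows from \eqref{poly}.

Finally, let $J<1$ and $N'=\lceil2\sqrt K\rceil$. By \eqref{JL}, $1\le J(N',K)\le9$. Hence $N<N'$ and $E_N(K)\ge E_{N'}(K)\ge c$. \hfill$\square$

\subsection*{E. Proof of Theorem~\ref{wt}}

Put $\ell=\ln(1/\epsilon)$ and fix $0<\eta<1$. Both $\ell$ and $K$ tend to infinity.

\emph{Lower bound.} Let $M=\sqrt{(1-\eta)K\ell}$. Suppose that a series has error at most $\epsilon$ and $\sum_i|w_i|\le e^{\pi M/2}$. Then $|S|\le2$ on the positive axis and $|S|\le e^{\pi M/2}$ on the closed right half-plane. The three-lines theorem, applied in the variable $\ln z$, gives $|S(z)|\le2e^{M|\arg z|}$. So \eqref{growth} holds with $M$ in place of $N$.

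Eventually $1\le M^2/K\le K^{1/16}\le M^{1/8}$. Lemma~\ref{packet} then gives $e^{-\ell}\ge ce^{-(1-\eta)\ell}/\ell$, which fails for large $\ell$. Thus $\ln W_\epsilon(K)\ge\pi M/2$ eventually.

\emph{Upper bound.} Now let $M=\sqrt{(1+\eta)K\ell}$, $\theta=2M/K\to0$ and $m(\tau)=\E X^{\jj\tau}$. Rotate the path of integration to $\arg x=\theta\operatorname{sgn}\tau$ and use $|\mathrm I_0(z)|\le\mathrm I_0(\re z)$. This gives
\[
|m(\tau)|\le e^{-\theta|\tau|}\int_0^\infty e^{-K-x\cos\theta}\,\mathrm I_0\big(2\sqrt{Kx}\cos\tfrac\theta2\big)dx
=\sec\theta\,\exp\Big(\frac K2(\sec\theta-1)-\theta|\tau|\Big).
\]
Let $\chi$ be the even trapezoid that equals $1$ on $[-M,M]$ and vanishes outside $[-M-1,M+1]$. Define a real function $g$ and a mixture $S$ by
\[
\int_{\mathbb R}e^{\jj\tau t}g(t)\,dt=F(\tau):=\frac{\chi(\tau)m(\tau)}{\Gamma(1+\jj\tau)},\qquad
S(x)=\int_{\mathbb R}\exp(-xe^{-t})\,g(t)\,dt .
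\]
Since $f_K\le1$, we have $|m'|\le\E|\ln X|\le K+2$, and also $|m|\le1$. By Stirling's formula, $1/\Gamma(1+\jj\tau)$ and its derivative are $O((1+|\tau|)e^{\pi|\tau|/2})$. Hence
\[
\|g\|_1\le C(\|F\|_2+\|F'\|_2)\le M^Ce^{\pi M/2}.
\]

The logarithm of a unit exponential variable has characteristic function $\Gamma(1+\jj\tau)$. So $v\mapsto S(e^v)$ is the tail function of a signed measure with Fourier transform $\chi m$, while $v\mapsto Q_K(e^v)$ is the tail function of $\ln X$. Fourier inversion gives, eventually,
\[
\|Q_K-S\|\le\frac1{2\pi}\int_{|\tau|>M}\frac{|m(\tau)|}{|\tau|}\,d\tau\le e^{-(1+\eta+o(1))\ell}\le\frac\epsilon2 .
\]
The function $t\mapsto\exp(-xe^{-t})$ is bounded and Lipschitz, uniformly in $x\ge0$. Replace $g(t)\,dt$ by its masses on finitely many short intervals covering a long segment. This produces a finite series with error at most $\epsilon$ and total absolute weight at most $\|g\|_1$. Letting $\eta\downarrow0$ in both bounds completes the proof. \hfill$\square$

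\end{document}
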